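\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\hgt}{\mathrm{ht}}
\begin{document}

\title{Emergent quantum state designs beyond exact solvability\\ in a disordered kicked Ising chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measuring most of a chaotic many-body system is expected to leave the remaining spins in a uniformly random pure state. For local, time-periodic qubit chains, existing proofs fine-tune the gates, the initial state and the measurement basis so that evolution in the space direction is unitary. We prove that the phenomenon survives the loss of this unitarity. The setting is the kicked Ising chain with static i.i.d.\ fields whose law dominates a multiple of Lebesgue measure on some interval. At the self-dual couplings, for all uniform product initial states and bases in an open neighborhood of the solvable ones of Ho and Choi, every moment of the projected ensemble of a bulk interval converges to its Haar value. The convergence holds for individual disorder realizations, needs only a bath polynomial in time, and is exponentially fast in the thermodynamic limit. The neighborhood depends on the disorder law, but not on time, moment or subsystem. If the couplings are also detuned by a small $\delta$, the error decays as $e^{-c\sqrt t}$ up to times of order $1/\delta$. The proof combines a time-independent spectral gap with a Stein argument that obtains all moments from two replicas.
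\end{abstract}
\maketitle

{\it Introduction.}
A universal law should not depend on fine-tuning. Deep thermalization is conjectured to be such a law: after chaotic evolution without conserved quantities, measuring a bath in a local basis should leave a small subsystem in a Haar-random pure state~\cite{Choi,Cotler,Review}. Ho and Choi gave the first proof, for the self-dual kicked Ising chain~\cite{HC}. Their result was extended to other dual-unitary circuits~\cite{CL,IH}, to subsystems in the bulk~\cite{SH}, and, under additional mixing assumptions, to finite baths~\cite{AH}.

These proofs share one requirement. The gates, the initial state and the measurement basis must be matched so that each measurement record acts as a \emph{unitary} circuit in the space direction. An arbitrarily small tilt of the initial spins or of the detector destroys this property. The spatial evolution then contains weak measurements, and Ippoliti and Ho argued that the resulting purification can delay the convergence of high moments~\cite{IH}. Results outside the solvable setting use globally random states, bases or Hamiltonians~\cite{Cotler,WR,Mok,Ghosh}, a diverging local dimension~\cite{CD}, or infinite-time averages under non-resonance assumptions~\cite{Mark}. They leave open whether the exact examples are isolated.

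In this Letter we show that they are not, for the chain with static random fields studied by Bertini, Kos and Prosen~\cite{BKP18}. The disorder must have a continuous part, but it may be arbitrarily weak and dilute. At the self-dual couplings we prove deep thermalization, in all moments, for an open set of uniform product states and measurement bases. For slightly detuned couplings we prove it to an accuracy better than any power of the detuning, within a finite time window. To our knowledge, this is the first proof for a local time-periodic qubit chain, measured in a fixed product basis, whose spatial evolution is not unitary.

{\it Projected ensembles and state designs.}
Divide $N$ qubits into a subsystem $A$ of $N_A$ qubits and a bath $B$. Measure each bath qubit in the same orthonormal basis $\{|e_0\rangle,|e_1\rangle\}$. An outcome string $z$ occurs with Born probability $p(z)$ and leaves a normalized state $|\psi(z)\rangle$ on $A$. The $k$-th moment of this projected ensemble and its distance from the Haar moment are
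\begin{equation}
\rho^{(k)}=\sum_z p(z)\big(|\psi(z)\rangle\langle\psi(z)|\big)^{\otimes k},\qquad
\Delta^{(k)}=\tfrac12\big\|\rho^{(k)}-\rho^{(k)}_{\rm Haar}\big\|_1 .
\end{equation}
Put $d=2^{N_A}$. The state $\rho^{(k)}_{\rm Haar}$ is maximally mixed on the symmetric subspace, which has dimension $d_k=\binom{d+k-1}{k}$. The ensemble is an approximate $k$-design when $\Delta^{(k)}$ is small.

{\it Model and results.}
On an open chain, we measure the state $U_F^t|\varphi\rangle^{\otimes N}$, where
\begin{equation}
U_F=e^{-ih\sum_x\sigma^y_x}\;e^{-iJ\sum_x\sigma^z_x\sigma^z_{x+1}-i\sum_xg_x\sigma^z_x}.
\end{equation}
The fields $g_x$ are drawn once, independently, from a law $\mu$. We assume throughout that
\begin{equation}
\mu(dg)\ge p_0\,dg\quad\text{on some open interval $I$, for some }p_0>0. \label{eq:mu}
\end{equation}
The subsystem $A$ is an interval with at least $n$ bath sites on each side. The departure from solvability is measured by a tilt and a detuning,
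\begin{equation}
\theta=\max\big\{|\langle\varphi|\sigma^z|\varphi\rangle|,\;|\langle e_0|\sigma^x|e_0\rangle|\big\},\qquad
\delta=|J-\tfrac\pi4|+|h-\tfrac\pi4|.
\end{equation}
The setting of Ref.~\cite{HC} has $\theta=\delta=0$. Set $w=\lfloor t/2\rfloor$ if $\delta=0$, and $w=\lfloor\sqrt t/2\rfloor$ otherwise.

\medskip\noindent
{\bf Theorem 1.} {\it Assume \eqref{eq:mu}. There are $\theta_0,c,C>0$, depending only on $\mu$, such that whenever $\theta\le\theta_0$ and $\delta\cdot t\le\theta_0$,
\begin{equation}
\E_g\,\Delta^{(k)}\le C\,k\,d^3\sqrt{d_k}\,\big(e^{-cw}+t\,n^{-1/6}\big)
\qquad\text{for all }t,k,N_A,n\ge1. \label{eq:main}
\end{equation}}

The distance is computed for each realization of the fields and only then averaged. The theorem has three immediate consequences.

(i) Let $\delta=0$ and $\theta\le\theta_0$. Fix $A$, and take chains with $n\ge t^{13}$. The bound is then summable in $t$. Almost surely, $\Delta^{(k)}\to0$ for every $k$, so the projected ensemble converges weakly to the Haar measure.

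(ii) For the same parameters and $n\to\infty$, a mean error $\epsilon$ is reached in time $O(kN_A+\log\epsilon^{-1})$. For fixed $A$ the time is $O(\log k+\log\epsilon^{-1})$. Both statements follow from $d_k\le\min\{d^k,(k+1)^d\}$.

(iii) For $\theta\le\theta_0$, small $\delta>0$ and $n\to\infty$, the mean error at $t=\lfloor\theta_0/\delta\rfloor$ is $O(e^{-c'/\sqrt\delta})$ for fixed $k$ and $A$. Here none of $J$, $h$, $\varphi$ or the basis is set to a special value.

\medskip
The proof starts from the space-time duality of Ref.~\cite{Akila}, used as in Ref.~\cite{HC}. A history $s\in\{\pm1\}^t$ of one spin labels a basis state of a dual chain of $t$ qubits. This chain has dimension $D=2^t$, Pauli operators $X_i,Y_i,Z_i$, and magnetization $M=\sum_iZ_i$. With $u=e^{-ih\sigma^y}$, define a diagonal matrix $Q$ and a bond matrix $W$ by
\begin{align}
\langle s|Q(g,z)|s\rangle&=2^{(t+1)/2}\langle e_z|u|s_t\rangle\langle s_t|u|s_{t-1}\rangle\cdots\langle s_2|u|s_1\rangle\langle s_1|\varphi\rangle\,e^{-ig\sum_is_i},\nonumber\\
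\langle s|W|s'\rangle&=2^{-t/2}e^{-iJ\sum_is_is_i'}. \label{eq:QW}
\end{align}
Put $K(g,z)=Q(g,z)W$, and write $K_x=K(g_x,z_x)$ and $Q_x=Q(g_x,z_x)$. Summing over spin histories gives
\begin{equation}
\langle e_{z_1}\cdots e_{z_N}|U_F^t|\varphi\rangle^{\otimes N}
=2^{-N/2}\sqrt D\;\langle+|^{\otimes t}K_1\cdots K_{N-1}Q_N|+\rangle^{\otimes t}. \label{eq:amp}
\end{equation}

Multiplied by $\sqrt2$, the two end factors of $Q$ have modulus $1+O(\theta+\delta)$, and each inner factor is within $O(\delta)$ of a sign. At $h=\pi/4$, orthogonality of $e_0$ and $e_1$ makes their phase patterns differ by $Z_t$. Hence, after rephasing $e_0$ and $e_1$,
\begin{equation}
\|K(g,z)-K^0(g,z)\|=O(\theta_0),\qquad
K^0(g,z)=e^{-igM}Z_t^{\,z}\,\Lambda\,e^{i\frac\pi4\sum_iX_i}. \label{eq:K0}
\end{equation}
Here $\Lambda$ is a layer of nearest-neighbor CZ gates times fixed single-site $Z$ rotations. Each $K$ is thus close to a unitary, although a long product of them is not.

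The argument then has three steps. First, the two-replica average of $K^0$ has a spectral gap independent of $t$ (Theorem~2), so the gap survives the perturbation \eqref{eq:K0}. Second, we evaluate the perturbed leading eigenspace on narrow strips, where unitarity in the \emph{time} direction fixes the answer. This determines averages of four amplitudes.

The third step reaches all moments. Repeating the perturbation argument with $k$ replicas would make the allowed tilt shrink with $k$. Instead, we vary the fields at many well-separated sites. Four-amplitude averages suffice to show that the amplitudes respond like an Ornstein--Uhlenbeck process, up to a phase. They are therefore nearly Gaussian, and their direction is nearly Haar distributed. This is the generator form of Stein's method~\cite{Barbour}, used in the spirit of Meckes' theorem on eigenfunctions~\cite{Meckes} and of fourth-moment theorems~\cite{NP}. Full proofs are in the Supplemental Material.

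{\it Statistics of the dual unitary ensemble.}
Write $\Ad_V\Theta=V^{\otimes k}\Theta V^{\dagger\otimes k}$. Let $T_0^{(k)}=\E\,\Ad_{K^0(g,z)}$, with $g\sim\mu$ and $z$ a uniform bit. Let $\Pi^{(k)}$ be the Haar twirl, which projects orthogonally onto the span of the replica permutations.

\medskip\noindent
{\bf Theorem 2.} {\it Assume \eqref{eq:mu}. For each $k$ there are $t_k,c_k,C_k>0$, depending only on $k$ and $\mu$, such that for all $t\ge t_k$, all $j\ge0$ and all choices of the rotations in $\Lambda$,
\begin{equation}
\big\|(T_0^{(k)})^j-\Pi^{(k)}\big\|\le C_ke^{-c_kj}
\end{equation}
in the operator norm induced by the Hilbert--Schmidt norm.}

\medskip
Ho and Choi proved convergence for each fixed $t$ in the clean chain. Disorder makes the rate uniform in $t$, for the following reason. An operator that decays slowly is nearly invariant under global spin rotations, both before and after the layer $\Lambda$. The edge of its support then advances on average under both $\Lambda$ and $\Lambda^{-1}$. This is impossible unless the edge already lies near site $t$, where the measurement outcomes act. Tracking an edge is standard in operator spreading~\cite{NVH} and was applied to projected ensembles in Ref.~\cite{AH}. Our use of it to obtain a gap is modeled on the expander argument of Gabber and Galil~\cite{GG}.

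{\it Discussion.}
Theorem~1 separates two features of the solvable examples. Unitarity in the space direction made them computable, but their Haar limit does not require it. In the disordered self-dual chain, small systematic errors in preparation and readout change neither the limit nor its exponential approach. The theorem also limits the delay that purification can cause there: for fixed $A$, design times grow at most logarithmically in $k$. Its case $k=1$ is ordinary thermalization for product states outside the solvable classes of Ref.~\cite{BKP19}.

Three restrictions remain. The constant $\theta_0$ is small and not optimized, so arbitrary product states and bases are not covered. For $\delta>0$ we prove nothing beyond time $\theta_0/\delta$. Finally, both the gap and the Stein argument use the continuous part of the disorder, so stability of the perfectly clean chain is still open.

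\clearpage
\setcounter{secnumdepth}{2}
\begin{center}{\large\bf Supplemental material}\end{center}

Section~\ref{sec:strip} evaluates short products of dual matrices. Sections~\ref{sec:T1} and~\ref{sec:T2} prove the two theorems, and Section~\ref{sec:lem} proves the technical lemmas stated there. The proof of Theorem~2 uses only Lemma~5.

We write $\tau$ for the normalized trace, $\langle\Theta,\Theta'\rangle=\tau(\Theta^\dagger\Theta')$, and $\|\cdot\|_2$ for the associated norm. Maps on operators carry the induced norm. Under $\E$, fields have law $\mu$ and outcomes are \emph{uniform} bits; Born weights appear explicitly. In the proof of Theorem~1, constants depend only on $\mu$, and $\theta_0$ is small enough in terms of $\mu$. We may assume that $t$ is large, since \eqref{eq:main} is trivial for bounded $t$.

\section{Narrow strips as open quantum systems}\label{sec:strip}

\noindent{\bf Lemma 1.} {\it Let $\K(z)=K(g_1,z_1)\cdots K(g_\ell,z_\ell)$ with $\ell\le w$. For all fields and all $z,z'\in\{0,1\}^\ell$,
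\begin{equation}
\big|\tau(\K(z)\K(z')^\dagger)-\delta_{zz'}\big|\le2^{-w}. \label{eq:strip}
\end{equation}}

\noindent{\it Proof.}
The trace identifies the forward and backward histories of spin $1$. At the other end, $\langle s|WW^\dagger|s'\rangle=\prod_i\cos J(s_i-s_i')$. These are dephasing boundaries of the kind discussed in Ref.~\cite{LSA}. Counting powers of two in \eqref{eq:QW} gives
\begin{equation}
\tau(\K(z)\K(z')^\dagger)=2^\ell\,\langle e_z|\,\mathcal N^t\big[(|\varphi\rangle\langle\varphi|)^{\otimes\ell}\big]\,|e_{z'}\rangle .
\end{equation}
The unital channel $\mathcal N$ acts on $\ell$ physical spins. It applies the Ising layer, fully dephases spin $1$, multiplies the coherences of spin $\ell$ by $\cos2J$, and applies the kick.

For $\delta=0$ we claim that $\mathcal N^{2\ell}$ annihilates every non-identity Pauli string. The Ising layer is a CZ layer times $z$ rotations, and the kick sends $\sigma^z$ to $\sigma^x$. Follow the leftmost non-identity letter, at position $x$, in each term of the evolved string.
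\begin{itemize}
\item If the letter is $\sigma^x$ or $\sigma^y$ and $x=1$, the term is annihilated.
\item If it is $\sigma^x$ or $\sigma^y$ and $x>1$, the next leftmost letter is $\sigma^x$ at $x-1$.
\item If it is $\sigma^z$, then either it becomes $\sigma^x$ at $x$, or the CZ layer cancels it and the leftmost position becomes $x+1$.
\end{itemize}
The position therefore moves right at most $\ell-1$ times and stalls at most once. The term then disappears within $\ell$ further steps. Since $t\ge2\ell$, the left side of \eqref{eq:strip} vanishes.

For $\delta>0$, the channel differs by $O(\delta\ell)$ from its value at $\delta=0$, and both are contractions. On traceless operators, $\|\mathcal N^{2\ell}\|\le C\delta\ell^2\le C\theta_0\le1/4$. There are $\lfloor t/2\ell\rfloor\ge2w$ such blocks, so the error is at most $2^\ell4^{-2w}\le2^{-w}$. \hfill$\blacksquare$

\medskip
The same counting applies to a piece of the chain with one free end. The squared norm of $\langle+|^{\otimes t}K_1\cdots K_j$ is $2^j$ times the probability of the outcome string in a $j$-site chain with one dephased end. The same holds at the right end. Thus, for pieces of any length,
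\begin{equation}
\E\big\|\langle+|^{\otimes t}K_1\cdots K_j\big\|^2=\E\big\|K_j\cdots K_{N-1}Q_N|+\rangle^{\otimes t}\big\|^2=1. \label{eq:norm}
\end{equation}

\section{Proof of Theorem 1 (Stability of emergent designs)}\label{sec:T1}

\subsection{Two-replica transfer maps}

We use three maps of the form $T[\Theta]=\E\,(K\otimes K')\Theta(K\otimes K')^\dagger$, with $K=K(g,z)$ and $K'=K(g',z')$:
\[
T_=:\ g'=g,\ z'=z;\qquad T_{\neq}:\ g'=g,\ z'\text{ independent};\qquad T_\perp:\ g',z'\text{ both independent}.
\]
Let $S$ be the swap of the replicas. The set $\mathcal V$ of \emph{vacua} is $\{\I,S\}$ for $T_=$, and $\{\I\}$ for the other two maps. Let $\Pi$ be the orthogonal projector onto its span, and let $P=\sum_{\omega\in\mathcal V}\omega\,\langle\omega,\cdot\rangle$. For any map $\X[\Theta]=(\K_1\otimes\K_2)\Theta(\K_3\otimes\K_4)^\dagger$,
\begin{gather}
\langle\I,\X\I\rangle=\tau(\K_1\K_3^\dagger)\,\tau(\K_2\K_4^\dagger),\qquad
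\langle S,\X S\rangle=\tau(\K_1\K_4^\dagger)\,\tau(\K_2\K_3^\dagger),\nonumber\\
|\langle\I,\X S\rangle|,\ |\langle S,\X\I\rangle|\le D^{-1}\textstyle\prod_i\|\K_i\|. \label{eq:pair}
\end{gather}
Each vacuum thus specifies a pairing of matrices with adjoints. If every $\K_i$ is a product of at most $w$ dual matrices, the last bound is at most $2^{-t}(1+C\theta_0)^{4w}\le2^{-w}$.

Set $m=\lfloor w/8\rfloor$. The next lemma allows long products to be cut into narrow strips.

\medskip\noindent
{\bf Lemma 2.} {\it There are a number $\varepsilon$ with $2^{-w/2}\le\varepsilon\le Ce^{-cw}$ and a length $\ell_0=C_0t$ such that the following holds for each of the three maps $T$.

(a) $T^m=\Pi+O(\theta_0+\varepsilon)$. For $m\le j\le1/\varepsilon$, we have $T^j=T^m+O(\varepsilon)=T^mPT^m+O(\varepsilon)$.

(b) For a dual vector $R$, put $\lambda(R)=\E\|K_1\cdots K_{\ell_0}R\|^4$ and $\Upsilon_R=T_=^{\ell_0}[(D|R\rangle\langle R|)^{\otimes2}]$. Then $\|\Upsilon_R\|_2=O(\lambda(R))$, and $\langle\omega,T^m\Upsilon_R\rangle=\lambda(R)(1+O(\varepsilon))$ for every vacuum $\omega$ of $T$. The same holds for vectors entering from the left, with adjoint maps.}

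\medskip\noindent
{\bf Lemma 3.} {\it If $R_0=K_j\cdots K_{N-1}Q_N|+\rangle^{\otimes t}$ contains more than $t\ell_0$ sites, then $\E\sqrt{\lambda(R_0)}\le2$. The same holds at the left end.}

\subsection{Division of the chain}

We may assume $N_A\le m$ and $n\ge C_1t^2$ for a large constant $C_1$. Otherwise \eqref{eq:main} is trivial for suitable $c$ and $C$. Let $\nu=\lfloor\min\{n,1/\varepsilon\}/t\rfloor$.

The \emph{central zone} consists, from left to right, of $m$ bath sites, the interval $A$, and a stretch of bath containing $\nu$ \emph{marked} sites. Exactly $m$ sites separate consecutive marked sites, and likewise separate the outer ones from $A$ and from the end of the zone. On each side of the central zone is a \emph{buffer} of $\ell_0$ sites. More than $t\ell_0$ sites remain beyond each buffer.

Let $L_0,R_0$ be the parts of \eqref{eq:amp} beyond the buffers, and put $\beta=\lambda(L_0)\lambda(R_0)$. Independence and Lemma~3 give
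\begin{equation}
\E\sqrt\beta\le4. \label{eq:beta}
\end{equation}
We condition on $L_0$ and $R_0$ until the last step of the proof.

Let $L,R$ be the vectors that also include the buffers. For $a\in\{0,1\}^{N_A}$ define
\[
\psi_a=\sqrt D\,\langle L|\prod_{x\ \rm central}K_x\,|R\rangle ,
\]
where the labels $z_x$ on $A$ are set equal to $a$. The unnormalized projected state is $2^{-N/2}\psi$. Therefore
\begin{equation}
\rho^{(k)}-\rho^{(k)}_{\rm Haar}=d^{-1}\E_z\Phi(\psi),\qquad
\Phi(\psi)=|\psi|^2\Big[\big(\psi\psi^\dagger/|\psi|^2\big)^{\otimes k}-\rho^{(k)}_{\rm Haar}\Big]. \label{eq:Phi}
\end{equation}
Let $\psi'$ be obtained from $\psi$ by resampling the central bath outcomes and keeping all fields. Write $\E_c$ for the average over the central fields and outcomes. Put $\Omega=\E_c|\psi|^2/d$, which depends only on $L$ and $R$.

\subsection{Response to the fields}

By \eqref{eq:mu}, there is a function $0\le\gamma\le1/p_0$ with $\gamma(g)\mu(dg)=dg$ on $I$. Fix a smooth $0\le\chi\le1$, compactly supported in $I$, that equals $1$ on an interval $[g_-,g_+]$ with $0<g_+-g_-<1$. Put $\alpha=\gamma\chi$ and $\partial_x=\partial/\partial g_x$, and define
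\begin{equation}
\LL f=\frac1\nu\sum_{x\ \rm marked}\gamma(g_x)\,\partial_x\big(\chi(g_x)\partial_xf\big),\qquad
\Gamma(f,f')=\frac1\nu\sum_{x\ \rm marked}\alpha(g_x)\,\partial_xf\,\partial_xf'.
\end{equation}
Each term of $\LL f$ averages to the integral of a total derivative, so $\E_c\LL f=0$.

Let $\K$ be a random product of $2m+1$ dual matrices, and let $\partial$ differentiate its middle field. As a function of that field, $\K$ is a trigonometric polynomial of degree $t$. Bernstein's inequality bounds the derivative of such a polynomial by its degree times its supremum. Applied to $\K$ and to $\tau(\K\K^\dagger)-1$, together with Lemma~1, it gives
\begin{equation}
\tau(\partial\K\,\K^\dagger)=iy+O(t2^{-w}),\qquad y:={\rm Im}\,\tau(\partial\K\,\K^\dagger)=O(t). \label{eq:y}
\end{equation}
Let $y'$ be the same quantity with the same fields and independent outcomes. With all weights evaluated at the middle field, set
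\begin{gather*}
c_0=\E\,\tau\big(\gamma\,\partial(\chi\partial\K)\,\K^\dagger\big),\qquad
c_1=\E\,\alpha\|\partial\K\|_2^2,\\
c_2=\E\,\alpha y^2,\qquad c_3=\E\,\alpha yy',\qquad\kappa=c_1-c_2 .
\end{gather*}
All of these are $O(t^2)$. The identity $\E\,\gamma\,\partial(\chi\,\partial\|\K\|_2^2)=0$ gives ${\rm Re}\,c_0=-c_1$.

\medskip\noindent
{\bf Lemma 4.} {\it $\kappa\ge1/40$.}

\medskip
Consider the following \emph{residuals}, for all indices $a,b$, together with their images under $\psi\leftrightarrow\psi'$:
\begin{equation}
\begin{aligned}
&\Gamma(\psi_a,\bar\psi_b)-c_2\psi_a\bar\psi_b-\kappa\Omega\delta_{ab}, &\qquad&\Gamma(\psi_a,\bar\psi'_b)-c_3\psi_a\bar\psi'_b,\\
&\Gamma(\psi_a,\psi_b)+c_2\psi_a\psi_b, &&\Gamma(\psi_a,\psi'_b)+c_3\psi_a\psi'_b,\\
&(\LL\psi_a-c_0\psi_a)\psi_b, &&(\LL\psi_a-c_0\psi_a)\psi'_b .
\end{aligned}\label{eq:res}
\end{equation}
We claim that each residual $\mathsf r$, averaged over the central zone and the buffers, satisfies
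\begin{equation}
\E|\mathsf r|^2\le C\beta\,d\,t^4(\varepsilon+1/\nu). \label{eq:small}
\end{equation}

To prove this, expand $|\mathsf r|^2$. Each term contains two amplitudes and two conjugate amplitudes. Their central variables are coupled as in one of the three maps $T$. The map is $T_\perp$ if $\Omega$ occurs, $T_{\neq}$ if both $\psi$ and $\psi'$ occur, and $T_=$ otherwise. The term also has $q\le2$ \emph{insertions} at marked sites, each consisting of a bounded weight and at most two derivatives.

For two insertions at distinct sites, the expectation of the term is
\begin{equation}
\big\langle\Upsilon_{L_0},\;T^m\X_A\,T^{j_1}\X_1\,T^{j_2}\X_2\,T^{j_3}\,\Upsilon_{R_0}\big\rangle,\qquad m\le j_i\le1/\varepsilon. \label{eq:chain}
\end{equation}
Terms with fewer insertions have the same form. Here $\X_A$ is the averaged map on $A$, with $\|\X_A\|\le(1+C\theta_0)^{4N_A}\le d$. The insertions have norm $O(t^2)$, because $\partial_gK=-iMK$. Terms with both insertions at one site are $O(\beta dt^4)$ and make up a fraction $1/\nu$ of the double sum. They give the second error in \eqref{eq:small}.

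In the remaining terms, use Lemma~2(a) to replace every power of $T$ by $T^mPT^m$. By \eqref{eq:pair}, we may discard the contributions in which the vacuum changes along the chain. By Lemma~2(b), the two ends give $\beta$. By Lemma~1, the interval $A$ gives a factor $\delta_\omega$, equal to $1$ if the amplitudes paired by $\omega$ have equal indices and to $0$ otherwise. The expectation is therefore
\begin{equation}
\beta\sum_{\omega\in\mathcal V}\delta_\omega\prod_{i=1}^q\langle\omega,T^m\X_iT^m\omega\rangle+O(\beta\,d\,t^{2q}\varepsilon). \label{eq:wick}
\end{equation}
Equations \eqref{eq:strip}, \eqref{eq:pair} and \eqref{eq:y} evaluate each factor of the product up to $O(t^2\varepsilon)$:
\begin{center}
\begin{tabular}{l|c}
Insertion & Factor\\\hline
$\LL$ on an amplitude (on a conjugate) & $c_0$ ($\bar c_0$)\\
$\Gamma$ on an amplitude and the conjugate paired with it & $c_1$\\
$\Gamma$ on an amplitude and the other conjugate & $c_2$ for $T_=$,\ \ $c_3$ for $T_{\neq}$\\
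$\Gamma$ on two amplitudes, or on two conjugates & $-c_2$ for $T_=$,\ \ $-c_3$ for $T_{\neq}$
\end{tabular}
\end{center}

For every residual in \eqref{eq:res} except the first, the insertion cancels the accompanying constant in each allowed pairing. For the first, write $\mathsf r=\mathsf x-\kappa\Omega\delta_{ab}$. In $\E|\mathsf x|^2$, the pairing across the two factors contributes $(c_2-c_2)^2=0$. The pairing within each factor contributes $\beta\kappa^2\delta_{ab}$. Up to the stated errors, we also have $\E\,\mathsf x\Omega=\beta\kappa\delta_{ab}$ and $\E\Omega^2=\beta$. These main terms cancel in $\E|\mathsf r|^2$, which proves \eqref{eq:small}.

Let $\Xi=\E_c\sum|\mathsf r|$, where the sum runs over the $O(d^2)$ residuals. We have shown that
\begin{equation}
\E\,\Xi\le\zeta\sqrt\beta,\qquad\E\,\Omega\le C\sqrt{d\beta},\qquad
\zeta:=C(dt)^{5/2}(\varepsilon+1/n)^{1/2}. \label{eq:zeta}
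\end{equation}

\subsection{From two replicas to all moments}

Fix $L$ and $R$ with $\Omega>0$; if $\Omega=0$, then $\psi=0$ almost surely and there is nothing to bound. Put $\xi=(\xi_1,\xi_2)=(\psi,\psi')/\sqrt\Omega\in\mathbb C^{2d}$. Let $G$ be a standard complex Gaussian vector in $\mathbb C^{2d}$. Suppose $f$ is real, invariant under separate phase rotations of $\xi_1$ and $\xi_2$, and has an $H$-Lipschitz gradient. We show that
\begin{equation}
|\E_cf(\xi)-\E f(G)|\le CH\,\Xi/\Omega. \label{eq:stein}
\end{equation}

The function
\[
F(\xi)=-\int_0^\infty\Big[\E f\big(e^{-v}\xi+\sqrt{1-e^{-2v}}\,G\big)-\E f(G)\Big]dv
\]
solves the Ornstein--Uhlenbeck equation $(\frac12\nabla^2-\xi\cdot\nabla)F=f-\E f(G)$. It is $C^2$, its Hessian is bounded by $H/2$, and it has the same phase invariance as $f$. In particular, $\nabla F(0)=0$ and $|\nabla F(\xi)|\le H|\xi|$. In complex coordinates $\xi^i$, the chain rule reads
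\begin{equation}
\LL F(\xi)=2\,{\rm Re}\sum_iF_i\,\LL\xi^i+2\,{\rm Re}\sum_{i,j}F_{ij}\,\Gamma(\xi^i,\xi^j)+2\sum_{i,j}F_{i\bar j}\,\Gamma(\xi^i,\bar\xi^j).
\end{equation}

Substitute \eqref{eq:res}. The residuals contribute at most $CH\sum|\mathsf r|/\Omega$. To evaluate the rest, let $\mathcal D_1$ and $\mathcal D_2$ be the operators $\sum_i\xi^i\,\partial/\partial\xi^i$ on the two blocks. Phase invariance says that $\mathcal D_lF=\bar{\mathcal D}_lF$, and this function is real and phase invariant. The contributions are as follows.
\begin{itemize}
\item The $c_0$ terms give $-2c_1\sum_l\mathcal D_lF$.
\item The $c_2$ terms give $2c_2\sum_l[\mathcal D_l^2-(\mathcal D_l^2-\mathcal D_l)]F=2c_2\sum_l\mathcal D_lF$.
\item The $c_3$ terms give $4c_3\mathcal D_1\mathcal D_2F-4c_3\mathcal D_1\mathcal D_2F=0$.
\item The $\Omega$ terms give $2\kappa\sum_iF_{i\bar i}=\frac\kappa2\nabla^2F$.
\end{itemize}
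Their sum is $\kappa(\frac12\nabla^2-\xi\cdot\nabla)F=\kappa\,(f-\E f(G))$. Since $\E_c\LL F=0$, Lemma~4 yields \eqref{eq:stein}.

We apply \eqref{eq:stein} twice. In the unnormalized Hilbert--Schmidt norm, $\Phi(\xi_1)$ and its first two derivatives are bounded by $|\xi_1|^2$, $Ck|\xi_1|$ and $Ck^2$. For $0<\eta\le1$, put $\Phi_\eta(\xi_1)=\Phi(\xi_1)e^{-\eta|\xi_1|^2}$.

First take $f={\rm Tr}\,\Phi_\eta(\xi_1)\Phi_\eta(\xi_2)$, for which $H\le Ck^2/\eta$. Its Gaussian mean vanishes, because the direction of a Gaussian vector is Haar distributed and independent of its length. Its mean $\E_cf$ is the field average of $\|\E_z\Phi_\eta(\xi_1)\|_{\rm HS}^2$.

Second, take $f=|\xi_1|^2(1-e^{-\eta|\xi_1|^2})$, which bounds $\|\Phi-\Phi_\eta\|_{\rm HS}$. Here $H\le C$, and the Gaussian mean is at most $\eta d(d+1)$.

Since $\Phi(\psi)=\Omega\,\Phi(\xi_1)$, the two estimates give
\begin{equation}
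\E_g\|\E_z\Phi(\psi)\|_{\rm HS}\le Ck\sqrt{\Omega\,\Xi/\eta}+2\eta d^2\Omega+C\,\Xi ,
\end{equation}
with both averages taken over the central zone. If $\zeta>1$, then \eqref{eq:main} is trivial. Otherwise take $\eta=\zeta^{1/3}$. Average over the buffers using \eqref{eq:zeta} and Cauchy--Schwarz, and then over $L_0,R_0$ using \eqref{eq:beta}. The result is at most $Ckd^{5/2}\zeta^{1/3}$.

Moving the average over the remaining outcomes inside the norm can only decrease it. On the symmetric subspace, $\|\cdot\|_1\le\sqrt{d_k}\,\|\cdot\|_{\rm HS}$. Equation \eqref{eq:Phi} therefore gives
\[
\E_g\Delta^{(k)}\le Ckd^3\sqrt{d_k}\;t\,(\varepsilon+1/n)^{1/6}.
\]
Since $w\ge\sqrt t/2-1$, we have $t\varepsilon^{1/6}\le Ce^{-cw}$ with a smaller $c$. \hfill$\blacksquare$

\section{Proof of Theorem 2 (A gap independent of time)}\label{sec:T2}

In this section, constants may also depend on $k$. Let $\mathcal G=\{v^{\otimes t}:v\in{\rm SU}(2)\}$. Call $\Theta$ \emph{$\eta$-invariant} under $V$ if $\|\Ad_V\Theta-\Theta\|_2\le\eta$.

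\medskip\noindent
{\bf Lemma 5.} {\it Let $t\ge t_k:=24k\cdot k!+2$. If $\Theta$ is $\eta$-invariant under every element of $\mathcal G\cup\Lambda\mathcal G\Lambda^\dagger\cup\{Z_t\}$, then $\|\Theta-\Pi^{(k)}\Theta\|_2\le C_k\eta$.}

\medskip
Write $T_0^{(k)}=\mathcal A\,\Ad_U$, where $U=\Lambda e^{i\frac\pi4\sum_iX_i}$ and $\mathcal A=\E\,\Ad_{e^{-igM}Z_t^z}$. The map $\mathcal A$ is diagonal in the basis of matrix units. It is the identity on the space $\mathcal F$ of operators invariant under $Z_t$ and all $e^{iaM}$. On $\mathcal F^\perp$ its norm is at most $\sup_{j\in\mathbb Z\setminus\{0\}}|\E e^{2ijg}|$, which is less than $1$ by \eqref{eq:mu}.

Suppose $\|\Theta\|_2=1$ and $\|(T_0^{(k)})^3\Theta\|_2^2\ge1-\eta^2$. Each application of $\mathcal A$ loses at most $\eta^2$ of squared norm, so its argument is within $O(\eta)$ of $\mathcal F$. Hence $\Ad_U^j\Theta$ is within $O(\eta)$ of $\mathcal F$ for $j=1,2,3$. It follows that $\Theta_2=\Ad_U^2\Theta$ is $O(\eta)$-invariant under $Z_t$ and under the rotations generated by
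\[
M,\qquad U^\dagger MU=\pm\sum_iY_i,\qquad UMU^\dagger=\mp\Lambda\Big(\sum_iY_i\Big)\Lambda^\dagger .
\]
Since $\Lambda$ commutes with $M$, the Euler decomposition extends this invariance to $\mathcal G$ and $\Lambda\mathcal G\Lambda^\dagger$.

If $\Pi^{(k)}\Theta=0$, Lemma~5 now bounds $\eta$ below by a positive constant. So $(T_0^{(k)})^3$ is a strict contraction on the kernel of $\Pi^{(k)}$, uniformly in $t$. This kernel is invariant and the range of $\Pi^{(k)}$ is fixed, which proves Theorem~2. \hfill$\blacksquare$

\medskip
The argument also covers the unperturbed versions of $T_{\neq}$ and $T_\perp$. For these maps, $\mathcal F$ is replaced by a subspace whose elements are also invariant under conjugation by $Z_t\otimes\I$. If $\Theta\perp\I$, Lemma~5 places $\Theta_2$ within $O(\eta)$ of a multiple of $S-\I/D$. Conjugation by $Z_t\otimes\I$ sends $S$ to an orthogonal operator, so $\eta$ is again bounded below. Thus all three unperturbed maps satisfy
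\begin{equation}
\|T_0^j-\Pi\|\le Cr_0^j,\qquad\text{with $r_0<1$ depending only on $\mu$}. \label{eq:gap}
\end{equation}

\section{Proofs of lemmas}\label{sec:lem}

\subsection{Lemma 2 (Cutting long products)}

(a) Let $r=(1+r_0)/2$. By \eqref{eq:gap}, the resolvent of $T_0$ is uniformly bounded outside two discs: the disc of radius $r$ about $0$ and the disc of radius $(1-r)/2$ about $1$. By \eqref{eq:K0}, $T=T_0+O(\theta_0)$. Contour integration gives a spectral projector $\tilde\Pi=\Pi+O(\theta_0)$ of $T$, of rank $|\mathcal V|$, such that
\begin{equation}
\|T^j(1-\tilde\Pi)\|\le Cr^j. \label{eq:rest}
\end{equation}

Let $V:\mathbb C^{|\mathcal V|}\to{\rm ran}\,\Pi$ have the vacua as its columns, so that $P=VV^\dagger$. This map is an isometry up to $O(1/D)$. Let $\mathsf a=\tilde\Pi V$. Let $\mathsf b$ and $\tilde T$ be the restrictions of $V^\dagger$ and $T$ to ${\rm ran}\,\tilde\Pi$. Then $\mathsf a$ and $\mathsf b$ are isomorphisms between $\mathbb C^{|\mathcal V|}$ and ${\rm ran}\,\tilde\Pi$, with bounded inverses.

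Lemma~1 and \eqref{eq:pair} give $V^\dagger T^jV=1+O(2^{-w})$ for $j\le w$. Define $\varepsilon^2=r^m+2^{-w}$. By \eqref{eq:rest},
\[
\tilde T^j=(\mathsf a\mathsf b)^{-1}+O(\varepsilon^2)\qquad\text{for }j=m\text{ and }j=m+1.
\]
Comparing the two cases gives $\tilde T=1+O(\varepsilon^2)$. Hence $\tilde T^j=1+O(\varepsilon)$ for $j\le1/\varepsilon$, and $\mathsf a\mathsf b=1+O(\varepsilon)$. In other words,
\begin{equation}
T^j=\tilde\Pi+O(\varepsilon)\quad(m\le j\le1/\varepsilon),\qquad\tilde\Pi P\tilde\Pi=\tilde\Pi+O(\varepsilon). \label{eq:proj}
\end{equation}
This proves (a).

(b) Take $\tilde\Pi$ and $P$ to be those of $T_=$, and abbreviate $\lambda=\lambda(R)$. By \eqref{eq:K0},
\[
\lambda\ge(1-C\theta_0)^{4\ell_0}\|R\|^4\ge r^{\ell_0/2}\|R\|^4 .
\]
Also $\|(D|R\rangle\langle R|)^{\otimes2}\|_2=D\|R\|^4$. For a large enough integer $C_0$, Eq.~\eqref{eq:rest} therefore gives $\|(1-\tilde\Pi)\Upsilon_R\|_2\le\varepsilon\lambda$.

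Since $\Upsilon_RS=\Upsilon_R$ and $\tau(\Upsilon_R)=\lambda$, we have $P\Upsilon_R=\lambda(\I+S)$. By \eqref{eq:proj},
\[
\Upsilon_R=\lambda\,T_=^m(\I+S)+O(\varepsilon\lambda+\varepsilon\|\Upsilon_R\|_2).
\]
This implies $\|\Upsilon_R\|_2=O(\lambda)$. Finally, $\langle\omega,T^mT_=^m(\I+S)\rangle=1+O(2^{-w})$ by Lemma~1 and \eqref{eq:pair}. Taking adjoints in these estimates proves the statement for left vectors. \hfill$\blacksquare$

\subsection{Lemma 3 (The distant bath)}

Let $\K$ be a random product of $\ell_0$ dual matrices. Put $\lambda_1(R)=\E\|\K R\|^2$, so that $\lambda_1^2\le\lambda$. For a fixed vector $R$,
\[
\E\,\lambda(\K R)=\langle\I,T_=^{\ell_0}\Upsilon_R\rangle,\qquad
\E\,\lambda_1(\K R)^2=\langle\I,T_\perp^{\ell_0}\Upsilon_R\rangle .
\]
For large $t$ we have $m\le\ell_0\le1/\varepsilon$, so both quantities equal $\lambda(R)(1+O(\varepsilon))$ by Lemma~2. The inequality $\sqrt\lambda\le\lambda_1+\sqrt{\lambda-\lambda_1^2}$ and Jensen's inequality give
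\[
\E\sqrt{\lambda(\K R)}\le\E\,\lambda_1(\K R)+C\sqrt\varepsilon\,\sqrt{\lambda(R)}.
\]

Now let $R$ be the contraction of any right-hand piece of the chain, and average over it. By \eqref{eq:norm}, the first term becomes $1$. The same equation gives the crude bound $\E\sqrt{\lambda(R)}\le(1+C\theta_0)^{2\ell_0}\le e^{Ct}$. Iterating over $t$ blocks, we obtain
\[
\E\sqrt{\lambda(R_0)}\le(1-C\sqrt\varepsilon)^{-1}+(C\sqrt\varepsilon)^te^{Ct}\le2
\]
for large $t$. \hfill$\blacksquare$

\subsection{Lemma 4 (The response is not a pure phase)}

Regard the product $\K$ of $2m+1$ matrices as a function of its middle field $g$. Let $v(g)=\|\partial\K-iy\K\|_2$. Expanding the square and using Lemma~1 gives $\E\,\alpha v^2=\kappa+O(t^22^{-w})$.

Put $f(g)=|\tau(\K(g)\K(g_-)^\dagger)|^2$. The component $iy\K$ of $\partial\K$ does not contribute to $f'$, so $|f'|\le3v$. Lemma~1 gives $f(g_-)\ge3/4$.

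At the other endpoint, $\E f(g_+)=\langle\I,T_=^m\X T_=^m\I\rangle$, where
\[
\X[\Theta]=\E_z\big(K(g_+,z)\otimes K(g_-,z)\big)\,\Theta\,\big(K(g_-,z)\otimes K(g_+,z)\big)^\dagger
\]
has norm $O(1)$. Lemma~2(a) and \eqref{eq:K0} give
\[
\E f(g_+)=\cos^{2t}(g_+-g_-)+O(\theta_0+\varepsilon)\le1/4 .
\]
Consequently, $\frac12\le3\,\E\int_{g_-}^{g_+}v\,dg\le3(\E\,\alpha v^2)^{1/2}$. Thus $\kappa\ge1/36-O(t^22^{-w})\ge1/40$ for large $t$. \hfill$\blacksquare$

\subsection{Lemma 5 (Nearly invariant operators)}

Subtracting $\Pi^{(k)}\Theta$ and rescaling, we may assume $\Pi^{(k)}\Theta=0$ and $\|\Theta\|_2=1$. We must bound $\eta$ from below. Put $l=24k\cdot k!$.

{\it Step 1: little weight has its edge far from site $t$.}
Expand one replica in Pauli strings, $\Theta=\sum_{\mathsf P}\mathsf P\otimes\Theta_{\mathsf P}$. Then $q(\mathsf P)=\|\Theta_{\mathsf P}\|_2^2$ is a probability distribution. Define $q'$ in the same way from $\Theta'=\Ad_{\Lambda^\dagger}\Theta$. Both $\Theta$ and $\Theta'$ are $\eta$-invariant under $\mathcal G$.

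Let the height $\hgt$ of a string be its largest non-identity site, with $\hgt(\I)=0$. Call the letter on that site the top letter. Single-site $Z$ rotations preserve the joint law of the height and of the event that the top letter is $Z$. The CZ layer permutes strings up to sign and changes the height by at most one. It raises the height if $0<\hgt<t$ and the top letter is $X$ or $Y$.

The group $\mathcal G$ contains a cyclic permutation of $X,Y,Z$. So in any range of positive heights, each top letter carries one third of the weight, up to $O(\eta)$. For $1\le j\le t$ we obtain
\begin{equation}
\E_{q'}\min(\hgt,j)-\E_q\min(\hgt,j)\ge\big(\tfrac23-\tfrac13\big)\,q(0<\hgt<j)-q(\hgt=j)-O(\eta).
\end{equation}
The same inequality holds with $q$ and $q'$ exchanged. Adding the two gives
\[
q(0<\hgt<j)\le3q(\hgt=j)+3q'(\hgt=j)+O(\eta).
\]
Averaging over $j=t-l+1,\dots,t$ yields
\begin{equation}
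q(0<\hgt\le t-l)\le6/l+O(\eta). \label{eq:edge}
\end{equation}

{\it Step 2: the last $l$ sites are fully controlled.}
Call a unitary \emph{short} if, up to a phase, it is a product of $O(1)$ elements of $\mathcal G\cup\Lambda\mathcal G\Lambda^\dagger\cup\{Z_t\}$. We show by induction from the boundary, as in Ref.~\cite{HC}, that all unitaries on the last $l$ sites are short.

Conjugating $Z_t$ by $\mathcal G$ gives all $\pi$ rotations of site $t$. Products of two of these give all of its rotations.

Suppose that all unitaries on the sites above $i$ are short. Choose $v$ with $vZv^\dagger=X$. Conjugating $e^{iaZ_{i+1}}$ by $\Lambda v^{\otimes t}\Lambda^\dagger$ gives $e^{iaZ_i\otimes\mathsf W}$, where $\mathsf W$ is a traceless Hermitian unitary on the sites above $i$. Conjugate further by $\mathcal G$ and by unitaries on those sites. This gives $e^{ia\mathsf P_i\otimes\mathsf P}$ for every non-identity Pauli $\mathsf P_i$ on site $i$ and every non-identity string $\mathsf P$ above it.

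Conjugating $e^{iaX_i\otimes\mathsf P}$ by $e^{i\frac\pi4Y_i\otimes\mathsf P}$ gives $e^{\pm iaZ_i}$, and $\mathcal G$ supplies the other axes. All Pauli rotations on sites $i,\dots,t$ are therefore short. Up to a phase, every unitary on at most $l$ qubits is a product of a bounded number of Pauli rotations. This completes the induction.

{\it Step 3: the two facts are incompatible for small $\eta$.}
By Step~2, $\Theta$ is within $O(\eta)$ of its Haar twirl on the last $l$ sites. By Schur--Weyl duality, that twirl lies in $\sum_{\pi\in S_k}\mathcal W_\pi$. Here $\mathcal W_\pi$ consists of the replica permutation $\pi$ on the last $l$ sites, tensored with an arbitrary operator on the rest.

Distinct permutations have overlap at most $2^{-l}\le1/(2\,k!)$. The projector onto $\sum_\pi\mathcal W_\pi$ is therefore at most $2\sum_\pi\Pi_\pi$, where $\Pi_\pi$ projects onto $\mathcal W_\pi$.

For the identity permutation, $\Pi_\pi\Theta$ consists of $k$-tuples of strings of height at most $t-l$. These strings are not all trivial, because $\Theta\perp\I$. Applying \eqref{eq:edge} to each replica gives $\|\Pi_\pi\Theta\|_2^2\le6k/l+O(\eta)$.

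For general $\pi$, multiply $\Theta$ on the right by the global replica permutation $\pi^{-1}$. This preserves all hypotheses and maps $\mathcal W_\pi$ isometrically onto $\mathcal W_{\rm id}$, so the same bound holds. Altogether,
\[
1-O(\eta)\le2\,k!\,(6k/l)+O(\eta)=\tfrac12+O(\eta).
\]
Hence $\eta$ is bounded below by a positive constant depending only on $k$. \hfill$\blacksquare$

\end{document}
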